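# The exact cost of block-missing modalities in nonparametric classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complete training samples become exponentially rare as the number of modalities grows. We determine how well a complete test point can still be classified when each modality of each training sample is observed independently with probability $\rho$. Suppose that the features lie in a known set of intrinsic dimension $d$ and that the regression function is $\alpha$-Hölder. Uniformly over the number of modalities, the minimax excess risk is $n^{-\alpha/(2\alpha+\theta d)}$, up to a factor $\sqrt{\log n}$, where $\theta=\log_2(1+1/\rho)$. Thus missingness multiplies the dimension by exactly $\theta$, for every $\rho$. No complete sample is needed, and no proper subset of the modalities is assumed to be informative. The rate follows from a sharp inequality for unbiased estimation on arbitrary subsets of a product space. It is attained by a vote with signed weights. Votes with nonnegative weights computed from the features, including the integrative nearest neighbor classifier, have a worst-case rate that is at best logarithmic. For $\rho\ge1/2$, we also treat an unknown feature set.

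**Keywords**

Block-missing, classification, intrinsic dimension, minimax rate, multi-modality data

## 1 Introduction

Biomedical classifiers increasingly combine imaging, molecular and clinical measurements, because the label may depend on these modalities jointly. However, each added modality is one more block that can be missing. With $K$ modalities observed independently with probability $\rho$, only $n\rho^K$ of $n$ training samples are complete on average. The basic question is how much the other samples are worth.

Yu and Hou [1] addressed this question with the integrative nearest neighbor (INN) classifier, which extends the weighting rule of Anava and Levy [2] to all missing patterns. In their guarantee, a pattern contributes only if the regression function given its observed modalities is already close to the full regression function. This leaves open the case of many modalities whose information is complementary.

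For linear and logistic models, the use of incomplete samples has been studied extensively [3–5]. In the nonparametric setting, Ma et al. [6] gave minimax guarantees for neural network regression. Sell et al. [7] obtained minimax classification rates under a sparse analysis-of-variance decomposition. Their rate is governed by the number of samples that observe all the features in each active component.

The closest mathematical work concerns lossy population recovery, in which a distribution on binary strings is estimated from randomly erased copies [8–12]. Polyanskiy et al. [11] showed that estimating all probabilities to accuracy $\delta$ has sample complexity $\delta^{-2\max\{1,(1-\rho)/\rho\}}$, up to logarithms. For an unknown support of size $N$ and total variation error $\epsilon$, this gives the upper bound $(N/\epsilon)^{2\max\{1,(1-\rho)/\rho\}}$. A nonparametric rate requires the exact power of $N$, since any slack in that power changes the power of $n$.

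In this paper, we find the exact power for every $\rho$. On a known set of $N$ feature vectors, the worst-case sample size for a small excess risk $\epsilon$ is of order

$$N^{\theta}/\epsilon^2,\qquad \theta=\log_2(1+1/\rho),$$

with universal constants. The minimax rate in intrinsic dimension $d$ follows. Up to a logarithmic factor, it is the classical complete-data rate [13] in dimension $\theta d$.

Our construction uses augmented inverse probability weighting [14], the induction on one coordinate familiar from Sauer's lemma [15], and convex duality for linear estimators, as in [10,11]. The main new step handles $\rho<1/2$. It rotates the output coordinates so that estimators with unknown correlations can be combined without loss in the exponent.

Section 2 describes the model and the classifier. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix. We write $\mathcal I_{\{\cdot\}}$ for an indicator, $e_z$ for the standard basis vector indexed by $z$, and $\otimes$ for the tensor product.

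## 2 Statistical setting and methodology

### 2.1 Statistical setting

The label is $y\in\{0,1\}$. The feature vector $X$ takes values in $\Omega\subset[0,1)^p$, and its coordinates are divided into $K$ modalities. Let $\eta(x)=\mathbb P(y=1\mid X=x)$ and $\Phi^*=\mathcal I_{\{\eta\ge1/2\}}$. The training samples $(x_i,y_i)$, $i\le n$, are independent copies of $(X,y)$. All labels are observed, and modality $k$ of sample $i$ is observed when $\gamma_{ik}=1$. The $\gamma_{ik}$ are independent Bernoulli variables with known mean $\rho\in(0,1)$, independent of the samples. For a complete test point, the excess risk of a classifier is

$$\mathcal E(\Phi_n)=\mathbb P(\Phi_n(X)\ne y)-\mathbb P(\Phi^*(X)\ne y).$$

Our upper bounds also cover some informative missingness. Suppose that, given the sample and its earlier indicators, modality $k$ is observed with probability $\pi_k\ge\rho$. Here $\pi_k$ may be any known function of the label, the earlier observed data and modality $k$ itself. Retaining each observed modality with probability $\rho/\pi_k$ produces exactly the model above.

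Let $N_j(\Omega)$ be the number of half-open dyadic cubes of side $2^{-j}$ that meet $\Omega$. We call $\Omega$ a $(C_0,d)$-set if

$$N_j(\Omega)\le C_02^{jd}\quad\text{for all }j\ge0,$$

where $C_0\ge1$ and $d>0$. For $\alpha\in(0,1]$ and $L>0$, let $\mathcal P(\Omega)$ contain all distributions of $(X,y)$ with $X\in\Omega$ and

$$|\eta(x)-\eta(x')|\le L\|x-x'\|_\infty^\alpha\qquad(x,x'\in\Omega).$$

The distribution of $X$ on $\Omega$ is arbitrary and unknown.

### 2.2 Method

A dyadic cube is a product of $K$ cubes, one for each modality. The cube containing $x$ can therefore be written as a string $z(x)$ in a finite product $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$. For $z\in\mathcal Z$, let $\tilde z$ be the random string in which each entry is kept independently with probability $\rho$ and is otherwise replaced by a question mark.

Given $\mathcal A\subset\mathcal Z$, we call a map $G$ from such strings to $\mathbb R^{\mathcal Z}$ an *$\mathcal A$-kernel* if

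$$\mathbb E\,G(\tilde z)=e_z\quad\text{for every }z\in\mathcal A.$$

A kernel spreads the vote of an incomplete sample over the cubes so that, on average, the whole vote reaches the correct cube. Its entries may be negative.

**Signed-weight classifier**

1. Choose a level $j$, and let $\mathcal A$ be the set of cubes that meet $\Omega$.
2. Choose an $\mathcal A$-kernel $G$ that minimizes $\max_{z\in\mathcal Z}\mathbb E\|G(\tilde z)\|_2^2$.
3. For a test point $x_0$, set $\omega_i=G_{z(x_0)}(\tilde z_i)/n$, where $\tilde z_i$ is the observed part of $z(x_i)$.
4. Return $\Phi_n(x_0)=\mathcal I_{\{\sum_i\omega_i(2y_i-1)\ge0\}}$.

Step 2 is a finite convex program. When $\rho\ge1/2$, all our bounds also hold for a kernel of the form

$$G_a(\tilde z)=\prod_{k=1}^K\Big[t_k(a)+\frac{\gamma_k}{\rho}\big(\mathcal I_{\{z_k=a_k\}}-t_k(a)\big)\Big],\qquad a\in\mathcal A. \tag{1}$$

The number $t_k(a)$ depends only on $a_1,\dots,a_k$. It is obtained by applying Lemma 1 in the Appendix at the corresponding node of the prefix tree of $\mathcal A$. The choice $t_k\equiv1$ is the unbiased estimator of Dvir et al. [8].

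## 3 Theoretical study

We first show why nonnegative weights do not suffice. Call $\mathcal I_{\{\sum_i\omega_iy_i\ge1/2\}}$ a *convex vote* if the weights are nonnegative, sum to one, and depend only on the test point, the observed features and the missing patterns. INN with any fixed tuning parameters is a convex vote. So is a nearest neighbor vote after any imputation that does not use the labels.

**Proposition 1** If $n\ge2$ and $K\ge8\log(8n)/(1-\rho)$, there are a $(1,d)$-set $\Omega$ and a distribution in $\mathcal P(\Omega)$ under which every convex vote satisfies

$$\mathcal E(\Phi_n)\ge c(\log n)^{-\alpha/d}.$$

The constant $c>0$ depends only on $\alpha,L,d$ and $\rho$.

The next result is the basis of all our upper bounds.

**Theorem 1** For every $\rho\in(0,1)$, every finite product $\mathcal Z$ and every $\mathcal A\subset\mathcal Z$, there is an $\mathcal A$-kernel with

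$$\max_{z\in\mathcal Z}\mathbb E\|G(\tilde z)\|_2^2\le|\mathcal A|^{\theta-1}. \tag{2}$$

For $\mathcal A=\mathcal Z=\{0,1\}^K$, no kernel has a smaller maximum. If $\rho\ge1/2$, the kernel can be taken in the form (1), and then $\mathbb E\,G_a(\tilde z)=\mathcal I_{\{z=a\}}$ for all $a\in\mathcal A$ and all $z\in\mathcal Z$.

Neither the number of modalities nor their sizes appear in (2). In this sense, no set of $N$ strings is harder than a full cube of $\log_2N$ binary modalities.

**Theorem 2**

(a) Let $N=N_j(\Omega)$, and suppose that $\eta$ varies by at most $\Delta$ on the part of $\Omega$ in each cube. The signed-weight classifier satisfies

$$\mathcal E(\Phi_n)\le\Delta+\sqrt{N^\theta/n}.$$

(b) Let $X$ be uniform on the $N=2^m$ combinations of $m\ge1$ two-valued modalities, with any other modalities constant. There is a universal $c>0$ such that every classifier satisfies

$$\sup_\eta\mathcal E(\Phi_n)\ge c\min\Big\{\sqrt{N^\theta/n},\,(\log N)^{-1/2}\Big\}.$$

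For a finite $\Omega$, a sufficiently fine grid gives $\Delta=0$. The two parts then match up to a universal constant once $n\ge N^\theta\log N$. We now state the main result.

**Theorem 3** Let $n\ge2$ and $r_n=n^{-\alpha/(2\alpha+\theta d)}$.

(a) For all $K$ and $p$ and every $(C_0,d)$-set $\Omega$, the signed-weight classifier with $j=\lfloor\log_2n/(2\alpha+\theta d)\rfloor$ satisfies

$$\sup_{\mathcal P(\Omega)}\mathcal E(\Phi_n)\le(2L+C_0^{\theta/2})\,r_n.$$

(b) If $K\ge\log_2n$, there is a $(1,d)$-set $\Omega$ for which

$$\inf_{\Phi_n}\sup_{\mathcal P(\Omega)}\mathcal E(\Phi_n)\ge c\,r_n/\sqrt{\log n}.$$

The infimum is over all classifiers, and $c>0$ depends only on $\alpha,L$ and $d$.

The dimension is multiplied by about $1.58$ when $\rho=1/2$, by $2$ when $\rho=1/3$, and by $3$ when $\rho=1/7$. Part (a) applies even when $n\rho^K$ is close to zero. Part (b) holds even if the distribution of $X$ is given, so no imputation method can improve the exponent.

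Covering numbers can replace cube counts. Suppose that $\Omega$ is covered by $C_1h^{-d}$ sets of sup-norm diameter $h$ for every $h\le1$, as holds for Lipschitz images of $[0,1]^d$. A set of diameter $2^{-j}/p$ meets at most $(1+1/p)^p<3$ cubes of a uniformly shifted grid on average. Hence part (a) holds for a suitable shift with $C_0=3C_1p^d$.

Finally, when $\rho\ge1/2$, the list of cubes can be learned from the incomplete data. We use the branch-and-prune idea of [8].

**Theorem 4** Let $\rho\ge1/2$ and $n\ge2K^2$. There is a classifier that uses $\rho,\alpha,C_0$ and $d$, but not $\Omega$, such that for every $(C_0,d)$-set $\Omega$,

$$\sup_{\mathcal P(\Omega)}\mathcal E(\Phi_n)\le(2L+6C_0^{\theta/2})\,(K^2/n)^{\alpha/(2\alpha+\theta d)}.$$

Thus an unknown feature set does not change the minimax exponent when $\rho\ge1/2$ and $\log_2n\le K\le n^{o(1)}$.

## 4 Concluding remarks

Incomplete samples can support nonparametric classification at a polynomial rate even when the modalities are informative only jointly. Their worst-case cost is a multiplication of the intrinsic dimension by $\log_2(1+1/\rho)$.

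The results are theoretical, and we report no numerical study. The rate is the one that holds uniformly in $K$. For fixed $K$ and sufficiently large $n$, complete cases give the usual exponent. We also assume that the observation probabilities and regularity parameters are known. For $\rho<1/2$, we do not know whether the same exponent holds with $\Omega$ unknown, or whether a kernel satisfying (2) can be evaluated in polynomial time.

## Appendix

Put

$$\kappa=\frac{1-\rho}{\rho},\qquad\beta=\theta-1,\qquad q=2^{-\beta}=\frac2{2+\kappa}.$$

Then $1-q=\kappa q/2$ and $1-q\le\beta$. We use the minimax theorem [16] in the following form. If a continuous function is convex in a variable ranging over a convex set, and linear in a probability vector, then the infimum over the first and the maximum over the second may be exchanged.

**Proof of Proposition 1:** Let $m=\lceil8\log(8n)/(1-\rho)\rceil$ and $j=\lceil\log_2(m+1)/d\rceil$. Let $\Omega$ consist of the origin and $m$ other points. The $k$th of these has the value $2^{-j}$ in the first feature of modality $k$ and is zero elsewhere. This is a $(1,d)$-set. Give the origin probability $(1-\rho)/4$ and spread the remaining mass equally. Set $\eta=1/2+\epsilon$ at the origin and $\eta=1/2-\epsilon$ elsewhere, where $2\epsilon=\min\{1,L2^{-j\alpha}\}$.

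By the Chernoff bound, with probability at least $7/8$, every sample misses at least $(1-\rho)m/2$ of the first $m$ modalities. Each sample then has conditional probability at most $1/2$ of being the origin. Given all the observed features and patterns, the labels are therefore independent with means at most $1/2$.

For independent fair labels, a convex vote returns zero with probability at least $1/4$. Indeed, its centered sum is symmetric and vanishes with probability at most $1/2$. By monotonicity, the same bound holds for our labels. The error at the origin gives

$$\mathcal E(\Phi_n)\ge\frac78\cdot\frac14\cdot\frac{1-\rho}4\cdot2\epsilon\ge c(\log n)^{-\alpha/d}.\qquad\square$$

The proof of Theorem 1 needs three elementary lemmas.

**Lemma 1** Let $(u_a)$ be a probability vector. If $\max_au_a\le1/2$ or $\kappa\le1$, there are $t_a\in[0,1]$ such that, for every $a$,

$$u_a^\beta(1+\kappa-2\kappa t_a)+\kappa\sum_bt_b^2u_b^\beta\le1. \tag{3}$$

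**Proof:** Suppose first that $\max_au_a\le1/2$. For $x\in[0,1]$ and $l=(1+1/\beta)/2$,

$$(1+\kappa)x-1\le\kappa x^l. \tag{4}$$

This is immediate if $l\le1$. Otherwise it follows from $x^l\ge1-l(1-x)$ and $\kappa l\le1+\kappa$, the latter being equivalent to $1-q\le\beta$.

Put $x_a=(2u_a)^\beta$ and $t_a=((1+\kappa)x_a-1)_+/(2\kappa x_a)$, with $t_a=0$ if $x_a=0$. The first term of (3) is at most $q$. By (4), $\kappa t_b^2u_b^\beta\le\kappa qx_b^{1/\beta}/4=(1-q)u_b$. Summing proves (3).

Now let $\kappa\le1$, so that $\beta<1$. By the minimax theorem, it suffices to satisfy the average of (3) under an arbitrary probability vector $(\pi_a)$. With $t_a=\pi_a$, the average of the left side is

$$\sum_au_a^\beta g(\pi_a),\qquad g(x)=x\{1+\kappa(1-x)\}.$$

Let $s=1/(1-\beta)$ and $\psi=g^s$. By Hölder's inequality, it is enough to show that $\sum_a\psi(\pi_a)\le1$.

We have $\psi(1/2)=1/2$. On $(0,1/2]$, the logarithmic derivative of $\psi(x)/x$ is

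$$s\Big\{\frac\beta x-\frac\kappa{1+\kappa(1-x)}\Big\}\ge2s\{\beta-(1-q)\}\ge0.$$

This settles the case $\max_a\pi_a\le1/2$. Otherwise it bounds the sum by

$$\Psi(v)=\psi\Big(\frac{1+v}2\Big)+\psi\Big(\frac{1-v}2\Big),\qquad v=2\max_a\pi_a-1.$$

For $0<v<1$, the derivative $\Psi'(v)$ has the sign of

$$(s-1)\{\operatorname{artanh}v-\operatorname{artanh}((1-q)v)\}-\operatorname{artanh}(\kappa v)=\sum_{l\text{ odd}}\frac{v^l}l\Big[(s-1)\{1-(1-q)^l\}-\kappa^l\Big].$$

The bracket is nondecreasing in $l$. Thus $\Psi'$ changes sign at most once, and only from negative to positive. Hence $\Psi\le\max\{\Psi(0),\Psi(1)\}=1$. $\square$

**Lemma 2** Let $\kappa>1$, $u\in(1/2,1)$ and $U=u^\beta$. There are $V\in[(1-u)^\beta,U]$ and $t\in[1/2,1]$ such that, with $W=\sqrt{UV}$ and $r=\sqrt{V/U}$,

$$1-U=2\kappa W(1-t)^2,\qquad1-V=2\kappa Wt^2,\qquad2t-1=\frac{1/r-r}{2\kappa}. \tag{5}$$

**Proof:** We claim that, at $V=(1-u)^\beta$,

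$$\big(\sqrt{1-U}+\sqrt{1-V}\big)^2\ge2\kappa\sqrt{UV}. \tag{6}$$

Suppose that $\beta\ge1$, and let $x=(1-u)/u$. By the Cauchy–Schwarz inequality and $(1+sx)(1+s/x)\ge(1+s)^2$,

$$\frac{(1-U)(1-V)}{UV}=\beta^2\int_0^1(1+sx)^{\beta-1}ds\int_0^1(1+s/x)^{\beta-1}ds\ge(2^\beta-1)^2=\frac{\kappa^2}4.$$

The left side of (6) is at least $4\sqrt{(1-U)(1-V)}$, so (6) holds.

Otherwise $1/2<\beta<1$, since $\kappa>1$. The function

$$\chi(x)=\frac{1-x^\beta}{1-x}=\beta\int_0^1(1-s+sx)^{\beta-1}ds$$

is decreasing and log-convex, and $\chi(1/2)=\kappa q$. It follows that $(1-u)\chi(u)+u\chi(1-u)$ and $\sqrt{\chi(u)\chi(1-u)}$ are both at least $\kappa q$. With $R=2\sqrt{u(1-u)}$, the left side of (6) is therefore at least

$$\kappa q(1+R)\ge2\kappa q\sqrt R\ge2\kappa qR^\beta=2\kappa\sqrt{UV}.$$

This proves the claim. At $V=U$, inequality (6) is reversed because $U\ge q$. Choose an intermediate $V$ that gives equality, and put $t=\sqrt{(1-V)/(2\kappa W)}$. This gives the first two identities in (5), and subtraction gives the third. $\square$

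**Lemma 3** Let $\kappa>1$, and let $r\in(0,1]$ and $t\in[1/2,1]$ satisfy the last identity in (5). Put $v=1-r$. If $\mu_1\ge\mu_2\ge0$ and $\mu_1+\mu_2\le1$, there are $b_1>0$, $b_2\ge0$, $t_0\in[0,t]$ and $w\in[0,b_1/2]$ such that $b_i^2\ge\mu_i^\beta$ for $i=1,2$, and

$$(1-t_0)^2+w^2\le2(1-t)^2, \tag{7}$$

$$t_0^2+(b_1-w)^2+\frac{rb_1^2}\kappa\le2t^2+\frac r\kappa, \tag{8}$$

$$\Big(t_0+\frac{vb_2}2\Big)^2+\Big(w+\frac{vb_2}2\Big)^2+\frac{1+r^2}2b_2^2+\frac{rb_2^2}\kappa\le2t^2+\frac r\kappa. \tag{9}$$

**Proof:** Put $\sigma=\sqrt q$ and $b=(2\sigma-1)_+$. The pair $(\mu_1^{\beta/2},\mu_2^{\beta/2})$ is coordinatewise at most some point on the segment from $(\sigma,\sigma)$ to $(1,b)$. This is clear if $\mu_1\le1/2$. If $\mu_1>1/2$ and $\beta\le2$, concavity bounds the sum of the coordinates by $2\sigma$. If $\mu_1>1/2$ and $\beta>2$, use the convexity of $x\mapsto(1-x^{2/\beta})^{\beta/2}$.

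Conditions (7)–(9) and the ranges of $t_0,w$ define a convex set in $(b_1,b_2,t_0,w)$. It therefore suffices to treat the two endpoints. Write $\delta=2t-1$.

*The endpoint $(1,b)$.* Take $t_0=t$ and $w=1-t$. Then (7) and (8) are equalities, and (9) becomes

$$v\kappa b+r(1+\kappa)b^2+v^2\kappa b^2\le\kappa\delta+r=1+\frac{v^2}{2r}.$$

We may assume that $b>0$. Since $\kappa=2(1-\sigma^2)/\sigma^2$ and $b\le\sigma^2$,

$$\kappa b=2(1+\sigma)(1/\sigma-1)(2-1/\sigma)\le1,\qquad\kappa b^2\le2\sigma^2(1-\sigma^2)\le\tfrac12.$$

Also $(1+\kappa)b^2\le2\kappa b^2\le1$. The left side is thus at most $v+r+v^2/2=1+v^2/2$, as required.

*The endpoint $(\sigma,\sigma)$.* Take $t_0=1-\sqrt2(1-t)$ and $w=0$, so that (7) is an equality. Using $(1-q)/\kappa=q/2$, conditions (8) and (9) become

$$t_0^2+q(1+v)/2\le2t^2,\qquad t_0^2+v\sigma t_0+q(v^2+r/2)\le2t^2.$$

Since $v\sigma t_0\le qv^2+t_0^2/4$, both follow from

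$$q\max\Big\{\frac{1+v}2,\ 2v^2+\frac{1-v}2\Big\}\le2t^2-\frac54t_0^2.$$

The right side is concave in $\delta\in[0,1]$. It exceeds $0.39$ at $0$ and equals $0.75$ at $1$, so it is at least $0.39+0.36\delta$. Put $D=2\kappa\delta=2v+v^2/(1-v)$. After division by $q$, it remains to prove

$$\max\Big\{\frac{1+v}2,\ 2v^2+\frac{1-v}2\Big\}\le0.39+0.195\kappa+\frac{0.18D}\kappa+0.09D. \tag{10}$$

For $v\le1/2$, the maximum is $(1+v)/2$. Replace $D$ by its lower bound $2v$, so that both sides are affine in $v$. At $v=0$, the right side is at least $0.585$. At $v=1/2$, it is at least $0.48+2\sqrt{0.195\cdot0.18}>0.75$. Hence (10) holds.

For $v\ge1/2$, note that $D/v^2=2/v+1/(1-v)\ge(1+\sqrt2)^2$. Therefore $0.195\kappa+0.18D/\kappa\ge0.37\sqrt D\ge0.89v$, and (10) follows from

$$2v^2-1.57v+0.11\le0.09v^2/(1-v).$$

As $0.11\le0.22v$, it suffices that $(2v-1.35)(1-v)\le0.09v$. This is the inequality $2v^2-3.26v+1.35\ge0$, whose discriminant is negative. $\square$

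**Proof of Theorem 1:** We use induction on $K$. For $K=0$ and nonempty $\mathcal A$, take $G=1$. For empty $\mathcal A$, take $G=0$. Otherwise write $\mathcal Z=\mathcal Z_1\times\mathcal Z'$ and define

$$N=|\mathcal A|,\qquad\mathcal A_a=\{z':(a,z')\in\mathcal A\},\qquad u_a=|\mathcal A_a|/N.$$

Let $B_a$ and $B'$ be the kernels supplied by induction for $\mathcal A_a$ and $\bigcup_a\mathcal A_a$. For a distribution $Q$ on $\mathcal Z'$, put $\|F\|_Q^2=N^{-\beta}\,\mathbb E\|F(\tilde z')\|_2^2$, where $z'\sim Q$. For every $Q$,

$$\|B_a\|_Q^2\le u_a^\beta,\qquad\|B'\|_Q^2\le1.$$

We will choose functions $h$ and $g_a$ of $\tilde z'$ with values in $\mathbb R^{\mathcal Z_1}\otimes\mathbb R^{\mathcal Z'}$. Set $G=h$ if the first entry is missing, and $G=h+(g_a-h)/\rho$ if it is observed and equals $a$. At $z=(a,z')$, the mean of $G$ is that of $g_a$. Its second moment divided by $N^\beta$ is

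$$J_a(Q)=\|g_a\|_Q^2+\kappa\|g_a-h\|_Q^2,$$

with $Q$ the point mass at $z'$. We need $J_a(Q)\le1$ for all $a$ and $Q$, and $\mathbb E\,g_a(\tilde z')=e_a\otimes e_{z'}$ for $z'\in\mathcal A_a$.

*Case 1: $\kappa\le1$ or $\max_au_a\le1/2$.* Take $g_a=e_a\otimes B_a$ and $h=\sum_bt_be_b\otimes B_b$, with $t_b$ from Lemma 1. The means are correct. Since the $e_b$ are orthonormal, $J_a(Q)$ is at most the left side of (3).

If $\rho\ge1/2$, this case applies at every step and produces (1). The factors in (1) are independent with means $\mathcal I_{\{z_k=a_k\}}$. This proves the last assertion of the theorem.

*Case 2: $\kappa>1$ and $\max_au_a>1/2$.* Number the symbols so that $u_0\ge u_1\ge\cdots$. If $u_0=1$, take $G=e_0\otimes B_0$. Otherwise apply Lemma 2 with $u=u_0$, and Lemma 3 with $\mu_i=u_i/(1-u_0)$, where $u_2=0$ if there are only two symbols. For every $Q$,

$$\|B_0\|_Q^2\le U,\qquad\|B_1\|_Q^2\le b_1^2V,\qquad\|B_a\|_Q^2\le b_2^2V\quad(a\ge2).$$

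We also have $rU=V/r=W$ and $\kappa W(2t^2+r/\kappa)=1$.

Put $\zeta=\sqrt{2/(1+r^2)}$. Define an orthonormal basis $f_0,f_1$ of the span of $e_0,e_1$ by

$$e_0=\tfrac\zeta2\{(1+r)f_0-vf_1\},\qquad e_1=\tfrac\zeta2\{vf_0+(1+r)f_1\}.$$

Let $\lambda=\zeta v(f_0-f_1)/2$ and $\xi_a=e_a-\lambda$. Then

$$\xi_0=\zeta rf_0,\qquad\xi_1=\zeta f_1,\qquad1-\|\lambda\|_2^2=\zeta^2r.$$

With $t_1=w/b_1\le1/2$, set

$$h=\lambda\otimes B'+t_0\xi_0\otimes B_0+t_1\xi_1\otimes B_1,\qquad g_a=\lambda\otimes B'+\xi_a\otimes F_a,$$

where $F_a$ is an $\mathcal A_a$-kernel still to be chosen. Every such choice gives the correct mean.

The function $h$ is now fixed. The cost $J_a(Q)$ is convex in $F_a$ and linear in $Q$, and its maximum over $Q$ tends to infinity with $F_a$. By the minimax theorem, it suffices to find, for each $a$ and $Q$ separately, an $F_a$ with $J_a(Q)\le1$.

Fix $a$ and $Q$, and omit the subscript $Q$. Let $F=F_a$ minimize $\|F\|$ over the affine space of $\mathcal A_a$-kernels. Both $B_a$ and $B'$ lie in this space, so

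$$\langle F,B_a\rangle=\langle F,B'\rangle=\|F\|^2\le\|B_a\|^2. \tag{11}$$

Since $g_a=e_a\otimes F+\lambda\otimes(B'-F)$, it follows that

$$\|g_a\|^2\le\|\lambda\|_2^2+\zeta^2r\|F\|^2.$$

It is therefore enough to show that

$$\Xi:=\|F\|^2+\frac\kappa{\zeta^2r}\|g_a-h\|^2\le1.$$

For $a=0$, the orthogonality of $\xi_0$ and $\xi_1$, together with (11), gives

$$\Xi=\{1+\kappa r(1-2t_0)\}\|F\|^2+\kappa rt_0^2\|B_0\|^2+\frac\kappa rt_1^2\|B_1\|^2.$$

The first coefficient is positive, because $\kappa r(2t_0-1)\le\kappa r(2t-1)=(1-r^2)/2$. Thus $\Xi\le U+\kappa W\{(1-t_0)^2+w^2\}\le1$, by (7) and (5).

For $a=1$, similarly,

$$\Xi=\Big\{1+\frac\kappa r(1-2t_1)\Big\}\|F\|^2+\kappa rt_0^2\|B_0\|^2+\frac\kappa rt_1^2\|B_1\|^2\le b_1^2V+\kappa W\{t_0^2+(b_1-w)^2\}.$$

The last expression is $\kappa W$ times the left side of (8), so $\Xi\le1$.

For $a\ge2$, the vectors $e_a,f_0,f_1$ are orthonormal, and

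$$\|g_a-h\|^2=\|F\|^2+\zeta^2\|vF/2+rt_0B_0\|^2+\zeta^2\|vF/2-t_1B_1\|^2.$$

Apply the triangle inequality, with $\|F\|\le b_2\sqrt V$, $r\|B_0\|\le\sqrt V$ and $t_1\|B_1\|\le w\sqrt V$. This bounds $\Xi$ by $\kappa W$ times the left side of (9). Hence $\Xi\le1$, and (2) is proved.

*Sharpness.* Identify the binary cube with $\{-1,1\}^K$. Let $z$ be uniform, let $S$ be the observed set, and put $\chi_T(z)=\prod_{k\in T}z_k$. For any kernel, the variable $H_T=\sum_aG_a(\tilde z)\chi_T(a)$ satisfies

$$1=\mathbb E[H_T\chi_T(z)]=\mathbb E[H_T\chi_T(z)\mathcal I_{\{T\subset S\}}]\le\big(\rho^{|T|}\,\mathbb EH_T^2\big)^{1/2}.$$

By Parseval's identity, $\mathbb E\|G\|_2^2=2^{-K}\sum_T\mathbb EH_T^2\ge2^{-K}(1+1/\rho)^K=2^{K\beta}$. $\square$

**Proof of Theorem 2:** (a) For $a\in\mathcal A$, define

$$D_a=\mathbb E[(2y-1)\mathcal I_{\{z(X)=a\}}],\qquad\hat D_a=\frac1n\sum_i(2y_i-1)G_a(\tilde z_i).$$

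The estimate is unbiased. Theorem 1 gives $\mathbb E\|\hat D-D\|_2^2\le N^\beta/n$, and hence $\mathbb E\|\hat D-D\|_1\le\sqrt{N^\theta/n}$.

The best classifier that is constant on cubes uses the sign of $D_a$. With $\bar\eta=\mathbb E[\eta(X)\mid z(X)]$, its excess risk is $\mathbb E|\eta-1/2|-\mathbb E|\bar\eta-1/2|\le\Delta$. A wrong sign on cube $a$ adds $|D_a|\le|\hat D_a-D_a|$. Summing proves (a).

(b) We use an Assouad-type argument with a Gaussian prior. Identify the support with $\{-1,1\}^m$. For independent standard normal variables $\nu_T$, let

$$f=N^{-\theta/2}\sum_{T\subset\{1,\dots,m\}}\rho^{-|T|/2}\nu_T\chi_T.$$

Each $f(x)$ is standard normal, because $\sum_T\rho^{-|T|}=N^\theta$. With $M=\sqrt{2\log(40N)}$, we have $\mathbb P(\|f\|_\infty>M)\le1/20$. Fix any

$$0<\epsilon\le\min\Big\{\tfrac14\sqrt{N^\theta/n},\ \frac1{2M}\Big\}. \tag{12}$$

Whenever $\|f\|_\infty\le M$, let $\eta_f=(1+\epsilon f)/2$, which takes values in $[1/4,3/4]$.

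For each point $x$, put

$$\phi_x=N^{-\theta}\sum_T\rho^{-|T|}\chi_T(x)\chi_T,\qquad f^x=f-2f(x)\phi_x.$$

Since $\phi_x(\cdot)=\operatorname{Cov}(f(\cdot),f(x))$, the map $f\mapsto f^x$ is an involution that preserves the prior and reverses the sign of $f(x)$. The event

$$E_x=\{1/2\le|f(x)|\le1,\ \|f\|_\infty\le M,\ \|f^x\|_\infty\le M\}$$

is invariant under this map. It has probability at least $0.29-0.1=0.19$.

On $E_x$, the Kullback–Leibler divergence between the observed training sets under $\eta_f$ and $\eta_{f^x}$ is at most

$$\frac{16}3n\epsilon^2\,\mathbb E\big(\mathbb E[\phi_x(X)\mid S,X_S]\big)^2=\frac{16}3n\epsilon^2N^{-2\theta}\sum_T\rho^{-|T|}\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. The Bayes labels at $x$ are opposite, so the two probabilities of disagreeing with the Bayes label sum to at least $1/2$. Averaging over $f$ and $x$ gives

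$$\sup_{\|f\|_\infty\le M}\mathcal E(\Phi_n)\ge\frac\epsilon2\cdot0.19\cdot\frac14\ge\frac\epsilon{50}. \tag{13}$$

Taking equality in (12) proves (b). $\square$

**Proof of Theorem 3:** Part (a) follows from Theorem 2(a) with $\Delta=L2^{-j\alpha}$ and $N\le C_02^{jd}$.

For (b), let $\Omega$ contain the points whose first feature in modality $k$ lies in $\{0,2^{-\lceil k/d\rceil}\}$ for each $k$, and whose other features are zero. The grid of level $j$ separates these two values only when $k\le jd$. Thus $\Omega$ is a $(1,d)$-set.

Put $m=\lceil d\log_2n/(2\alpha+\theta d)\rceil\le K$. Let $X$ be uniform on the $N=2^m$ points of $\Omega$ that vanish after modality $m$. Distinct points are at distance at least $2^{-\lceil m/d\rceil}$. Extend the functions $\eta_f$ above to $\Omega$ by ignoring the later modalities. They satisfy the Hölder condition provided that

$$\epsilon M\le L2^{-\alpha\lceil m/d\rceil}.$$

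We have $\sqrt{N^\theta/n}\ge r_n$, $2^{-\alpha\lceil m/d\rceil}\ge2^{-\alpha(1+1/d)}r_n$ and $M=O(\sqrt{\log n})$. Hence this condition and (12) both allow $\epsilon=c\,r_n/\sqrt{\log n}$. Now apply (13). $\square$

**Proof of Theorem 4:** Put $j=\lfloor\log_2(n/K^2)/(2\alpha+\theta d)\rfloor$ and $N=\lfloor C_02^{jd}\rfloor$. Form $K+1$ disjoint batches of size $n'=\lfloor n/(K+1)\rfloor\ge n/(4K)$.

Start with the list $\mathcal L_0$ containing the empty prefix. At stage $k\le K$, let $G$ be the kernel (1) for $\mathcal L_{k-1}$. Estimate the probability of each prefix $(a,b)\in\mathcal L_{k-1}\times\mathcal Z_k$ by the average, over batch $k$, of

$$G_a(\tilde z_{i1},\dots,\tilde z_{i,k-1})\,\gamma_{ik}\,\mathcal I_{\{z_{ik}=b\}}/\rho.$$

Let $\mathcal L_k$ contain the $N$ prefixes with the largest estimates, or all of them if there are fewer. By the last assertion of Theorem 1, the estimates are conditionally unbiased even if earlier stages discarded part of the support. By (2), their error vector $R_k$ satisfies $\mathbb E\|R_k\|_2^2\le N^\beta/(\rho n')$.

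Suppose that stage $k$ discards $l_k$ prefixes of positive probability. At most $N$ prefixes of length $k$ have positive probability. We can therefore match the discarded ones with distinct retained prefixes of probability zero. In each pair, the discarded probability is at most the sum of the two absolute errors. The mass lost at stage $k$ is thus at most $\sqrt{2l_k}\,\|R_k\|_2$.

Discarded prefixes are never extended, so $\sum_kl_k\le N$. By the Cauchy–Schwarz inequality, the expected total lost mass is at most

$$\Big(2N\sum_k\mathbb E\|R_k\|_2^2\Big)^{1/2}\le2\sqrt{KN^\theta/n'}.$$

Run the signed-weight classifier on the last batch, using the kernel (1) for $\mathcal L_K$, and return zero outside this list. The proof of Theorem 2(a) gives

$$\mathcal E(\Phi_n)\le L2^{-j\alpha}+3\sqrt{KN^\theta/n'}\le L2^{-j\alpha}+6K\sqrt{N^\theta/n}.$$

Substituting the value of $j$ completes the proof. $\square$
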